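# Accelerating Projected Consensus by Angle Errors: Steered Errors in Any Dimension and Random Errors in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that angle errors can speed up the approximate projected consensus algorithm for computing a common point of convex sets. For sets with linear regularity constant $\kappa$, exact or under-relaxed projections need order $\kappa^2\log(1/\varepsilon)$ rounds in the worst case. We give a distributed rule that tilts each projection by at most a prescribed angle $\theta$ and needs only order $\min\{\kappa/\theta,\kappa^2\}\log(1/\varepsilon)$ rounds of projections, in any dimension and without knowledge of $\kappa$. Each such round is followed by logarithmically many rounds of averaging. For $\theta\le\pi/4$, no choice of approximate projections improves this order. The rule requires weight matrices with a common stochastic left eigenvector. With node labels and longer messages, linear dependence on $\kappa$ holds for each fixed $\theta>0$ on every uniformly jointly strongly connected network. In the plane, noise alone accelerates the algorithm on all such networks. For each $\beta\in(1,2)$ and a sufficiently small relaxation parameter, independent heavy-tailed angle errors ranging over $(-\pi/2,\pi/2)$ give almost sure convergence, and order $\kappa^\beta\log(1/\varepsilon)$ rounds suffice with high probability. This uses no memory and no additional communication.

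## 1 Introduction

Many estimation and control tasks in networks reduce to finding a point that satisfies several convex constraints, each held by a different agent. The standard distributed method is the projected consensus algorithm of Nedić, Ozdaglar and Parrilo [2], in which agents alternate between projecting and averaging. Nedić and Liu [3] proved linear convergence for regular sets and row-stochastic weights. As for classical projection methods [7], the number of iterations grows with the square of the regularity constant $\kappa$.

Lou, Shi, Johansson and Hong [1] allowed each agent to move only part of the way to its set, in a direction that deviates from the true one by at most an angle $\theta$. They proved convergence under a summability condition on the errors and identified $\pi/4$ as a critical angle for boundedness. Later work on inexact projections [4, 5, 6] also studies how much error can be tolerated.

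However, [1] ends with a simulation in which approximate projections converge faster than exact ones. That simulation uses shortened steps with $\theta=0$, and the gain depends on the initial condition. It raises a general question: can approximate projections be systematically faster than exact ones, and by how much?

We answer this question for the iteration of [1].

- Shortening the steps cannot improve the worst-case order $\kappa^2$, but tilting them can. For $\theta\le\pi/4$ and weights with a common stochastic left eigenvector, the optimal number of projection rounds per halving of the error has order $\min\{\kappa/\theta,\kappa^2\}$ (Theorems 4.1 and 4.3). For arbitrary intersecting closed convex sets, the residual after $t$ such rounds is $O(1/(\theta t))$.
- With node labels, the orders $\kappa$ and $1/t$ hold for each fixed $\theta>0$ under the network assumptions of [1] alone (Theorem 4.2).
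- In the plane, the errors need not be chosen at all. With a small relaxation parameter, suitable independent errors lower the exponent of $\kappa$ from $2$ to any $\beta>1$, provided that they can come close to $\pi/2$ (Theorem 5.1).

The order $\kappa$ itself is familiar. It is achieved by restarted momentum methods applied to a sum of squared distances [8], and by the server-based method of [9] for linear equations. Those methods do not confine each agent's step to an approximate projection. Perturbations were used to speed up projection methods in [10]. The closest precedent for Theorem 5.1 is due to Altschuler and Parrilo [11], who accelerate gradient descent on separable strongly convex functions by independent random step sizes. Here the directions are random, no separability is assumed, and the network may switch.

Several tools are borrowed. Learning the update direction online follows [13] (see also [14]), and we use the moving-comparator argument of Zinkevich [12]. Averaging periods of logarithmic length appear in [15], and label vectors for row-stochastic weights appear in [16]. The analysis of random errors uses absolute probability sequences as in [3], small powers as Lyapunov functions as in [17], and a classical sign property of Riesz kernels [19].

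Section 2 collects basic facts, and Section 3 describes the model and the steering rule. Section 4 proves the upper and lower bounds. Section 5 treats random errors, Section 6 revisits the example of [1], and Section 7 concludes.

## 2 Preliminaries

For a nonempty closed convex set $K\subseteq R^m$, let $P_K$ be the Euclidean projection and let $|x|_K=|x-P_K(x)|$. We write $\Pi$ for the projection onto the closed unit ball. The following facts are standard.

**Lemma 2.1.** *The maps $P_K$ and $r(x)=x-P_K(x)$ are nonexpansive. The function $|x|_K^2$ is convex with gradient $2r(x)$. Moreover, $\langle r(x),x-z\rangle\ge|x|_K^2$ for all $z\in K$.*

Let $X_1,\dots,X_n$ be closed convex sets with nonempty intersection $X_0$. Put $r_i(x)=x-P_{X_i}(x)$ and $d_i(x)=|x|_{X_i}$. For a positive stochastic vector $\pi$ with smallest entry $\pi_*$, define
$$g=\sum_i\pi_ir_i,\qquad \mu=\sum_i\pi_id_i,\qquad \rho=\Big(\sum_i\pi_id_i^2\Big)^{1/2}.$$
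These three maps are 1-Lipschitz, and $\rho^2$ is convex with gradient $2g$. For $z\in X_0$,
$$|g(x)|\le\mu(x)\le\rho(x)\le|x-z|,\qquad \langle g(x),x-z\rangle\ge\rho(x)^2,\qquad \pi_*\max_id_i\le\sqrt{\pi_*}\,\rho\le\mu. \tag{1}$$

The letters $C$ and $c$ denote positive constants that may change from line to line.

## 3 Problem Formulation

There are $n\ge2$ nodes, and node $i$ alone knows $X_i\subseteq R^m$.

**A1** *(Convexity)* The sets $X_i$ are closed and convex, and $X_0=\bigcap_iX_i\ne\emptyset$.

### 3.1 Communication Graphs

The weights form a deterministic sequence of nonnegative matrices $A(k)=[a_{ij}(k)]$. Node $i$ hears node $j$ in round $k$ when $a_{ij}(k)>0$.

**A2** *(Weights)* Each $A(k)$ is row-stochastic with positive diagonal, and its positive entries are at least $\eta\in(0,1)$.

**A3** *(Connectivity)* The union of the graphs over any $T$ consecutive rounds is strongly connected.

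Let $\Phi(k,s)=A(k)\cdots A(s)$, with $\Phi(s-1,s)=I$. Put $\hat T=(n-1)T$ and $p=\eta^{\hat T}$. Under A2 and A3, every entry of a product of $\hat T$ consecutive matrices is at least $p$ (see [18, Lemma 2] and [1]). Hence $\hat T$ rounds of averaging multiply the diameter of the states by at most $1-p$.

It follows that $\Phi(k,s)\to\mathbf 1\pi(s)^\top$ as $k\to\infty$, where $\pi(s)$ is stochastic and
$$\pi_j(s)\ge p,\qquad \pi(s)^\top=\pi(s+1)^\top A(s),\qquad |\Phi(s+L-1,s)_{ij}-\pi_j(s)|\le(1-p)^{\lfloor L/\hat T\rfloor}. \tag{2}$$

Only Theorem 4.1 needs the next assumption. It covers every fixed network, and every switching network with doubly stochastic weights.

**A4** *(Common Eigenvector)* There is a stochastic vector $\pi$ with $\pi^\top A(k)=\pi^\top$ for all $k$.

Under A4 we have $\pi(s)=\pi$ for all $s$.

### 3.2 Approximate Projection

**Definition 3.1** ([1]). Let $0\le\theta<\pi/2$ and $r=v-P_K(v)$. If $r\ne0$, set
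$$\mathscr P^a_K(v,\theta)=\big\{y:\ |y-v|\,|r|\cos\theta\le\langle v-y,r\rangle\le|r|^2\big\}.$$
If $r=0$, set $\mathscr P^a_K(v,\theta)=\{v\}$.

Thus a step stays within angle $\theta$ of the projection direction and does not cross the supporting hyperplane. In particular,
$$v+\gamma(-r+e)\in\mathscr P^a_K(v,\theta)\quad\text{whenever } 0\le\gamma\le\tfrac12\text{ and } |e|\le|r|\sin\theta. \tag{3}$$

### 3.3 Distributed Iterative Algorithm

The approximate projected consensus algorithm is
$$x_i(k+1)=\sum_ja_{ij}(k)P^a_j(k),\qquad P^a_j(k)\in\mathscr P^a_{X_j}(x_j(k),\theta). \tag{4}$$
A round is *idle* if $P^a_j(k)=x_j(k)$ for all $j$. *Global optimal consensus* means that, from every initial condition, all states converge to one point of $X_0$. We measure progress by
$$\operatorname{err}(k)=\min_{z\in X_0}\max_i|x_i(k)-z|.$$
Linear rates are stated under the usual regularity condition [7].

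**A5** *(Linear Regularity)* There is $\kappa\ge1$ with $|x|_{X_0}\le\kappa\max_i|x|_{X_i}$ for all $x$.

We now describe how the nodes choose their approximate projections. Let $\epsilon>0$ be a sufficiently small absolute constant, and put
$$\epsilon_t=\frac{\epsilon}{(t+1)^2},\qquad L_t=\hat T\Big\lceil\frac1p\log\frac{100}{p\epsilon_t}\Big\rceil .$$
Then $(1-p)^{L_t/\hat T}\le p\epsilon_t/100$.

**Steering rule.** Let $\alpha=1/30$ and $\tau=\sin\theta$. Node $i$ stores a heading $s_i$ in the unit ball and a gain $b_i\ge0$, both initially zero. Stage $t=0,1,\dots$ lasts $L_t$ rounds.

1. In the first round, node $i$ computes $r_i=r_i(x_i)$ and $d_i=|r_i|$ at its current state, and uses
$$P^a_i=x_i+\alpha(-r_i+\tau d_is_i).$$
The other rounds of the stage are idle.
2. Throughout the stage, the triples $(s_i-\frac12b_ir_i,\ d_i,\ d_i^2)$ are averaged with the same weights as the states. Let $(\hat w_i,\hat\mu_i,\hat F_i)$ be the result at node $i$.
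3. Node $i$ sets $s_i=\Pi(\hat w_i)$ and $b_i=\hat\mu_i/\hat F_i$, with $0/0=0$.

By (3), this is an instance of (4). Each message contains two vectors and two scalars. The nodes use $n,T,\eta$ only to set $L_t$. They need no labels and do not know $\pi$ or $\kappa$.

## 4 Main Results and Convergence Analysis

Let $k_t$ be the first round of stage $t$. Then $k_t=O(t\log(t+1))$, with a constant depending on $n,T,\eta$.

**Theorem 4.1.** *Suppose A1–A4 hold and $0<\theta<\pi/2$. The steering rule achieves global optimal consensus, and for $t\ge1$,*
$$\max_{i,j}|x_i(k_t)|_{X_j}\le\frac{C\operatorname{err}(0)}{\theta\pi_*t+\sqrt{\pi_*t}}.$$
*If A5 also holds, then*
$$\operatorname{err}(k_t)\le C\operatorname{err}(0)\exp\Big(-c\,\pi_*\Big(\frac\theta\kappa+\frac1{\kappa^2}\Big)t\Big).$$
*The constants $C$ and $c$ are absolute.*

Assumption A4 can be removed at the cost of longer messages and a worse dependence on $\theta$.

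**Theorem 4.2.** *Suppose A1–A3 hold, $0<\theta<\pi/2$, and the nodes know their labels. There is a distributed choice of approximate projections in (4) that achieves global optimal consensus. Its stage $t$ lasts $\hat T+L_t$ rounds, each node projects only its own state and does so once per stage, and messages contain $O(nm)$ numbers. For $t\ge1$,*
$$\max_{i,j}|x_i(k_t)|_{X_j}\le C_\theta\,n\operatorname{err}(0)/t.$$
*If A5 also holds, then $\operatorname{err}(k_t)\le C_\theta\operatorname{err}(0)\,e^{-c_\theta t/(n\kappa)}$. The constants depend only on $\theta$.*

The next bound applies even if the approximate projections are chosen with full knowledge of all the sets.

**Theorem 4.3.** *Let $\kappa\ge5$ and $0\le\theta\le\pi/4$. There are sets in $R^2$ satisfying A1 and A5, and an initial condition with $\operatorname{err}(0)=1$, with the following property. For any row-stochastic weights, every trajectory of (4) with $t$ non-idle rounds before time $k$ satisfies*
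$$\operatorname{err}(k)\ge\exp\Big(-8\Big(\frac\theta\kappa+\frac1{\kappa^2}\Big)t\Big).$$
*If $a_{ij}(k)\equiv1/n$, the constant $8$ may be replaced by $16/n$.*

**Remark 4.1.** For $\theta\le\pi/4$, the exponent in Theorem 4.1 therefore has the optimal order in $\kappa$ and $\theta$ on each network satisfying A2–A4. On the uniform complete graph it also has the optimal order in $n$. If idle rounds are counted, the upper bound loses a logarithmic factor. The case $\theta=0$ of Theorem 4.3 covers exact projections and every schedule of relaxation parameters in $[0,1]$.

### 4.1 Lemmas

The first lemma analyzes the recursion followed by the average state. For a sequence $\bar x_t$, write $g_t,\mu_t,\rho_t$ for the values of $g,\mu,\rho$ at $\bar x_t$. Given $0<\alpha\le1/30$ and $0<\tau\le1$, put
$$\Theta(t)=\max\{\alpha\tau\pi_*t,\ \sqrt{\alpha\pi_*t}\}.$$

**Lemma 4.1.** *Suppose A1 holds, $\mu_{-1}>0$ and $|\bar x_0-\bar x_{-1}|\le\mu_{-1}/10$. Put $\ell_t=\mu_{t-1}g_t/\rho_{t-1}^2$. Assume that, for $t\ge0$, we have $|s_t|\le1$ and*
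$$\bar x_{t+1}=\bar x_t-\alpha g_t+\alpha\tau\mu_ts_t+e_t,\qquad |e_t|\le\alpha\delta_t\mu_t,\qquad \big|s_{t+1}-\Pi(s_t-\tfrac12\ell_t)\big|\le\delta_t, \tag{5}$$
*where $\sum_t\delta_t\le1/10$. Then, for $z\in X_0$ and $t\ge1$,*
$$|\bar x_t-z|\le2|\bar x_0-z|,\qquad \rho_t\le2\rho_0,\qquad \max_id_i(\bar x_t)\le\frac{32\,|\bar x_0|_{X_0}}{\Theta(t)}. \tag{6}$$
*The same estimates hold with any later time as the origin, and $\bar x_t$ converges to a point of $X_0$.*

*Proof.* By (1) and (5), $|\bar x_{t+1}-\bar x_t|\le3\alpha\mu_t\le\mu_t/10$. Hence the ratios $\mu_t/\mu_{t-1}$ and $\rho_t/\rho_{t-1}$ lie in $[0.9,1.1]$, and the hypotheses are preserved by a shift of time. Let $\chi_t=|g_t|/\rho_t\le1$. Then (1) gives
$$|\ell_t|\le1.1\chi_t,\qquad \langle\ell_t,\bar x_t-z\rangle\ge0.73\,\mu_t\quad(z\in X_0). \tag{7}$$

(i) *The heading cannot carry the state far away.* Fix $z\in X_0$. Put $R_t=|\bar x_t-z|$ and $H_t=\max\{0,\langle s_t,\bar x_t-z\rangle\}$. By (7),
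$$\langle s_t-\tfrac12\ell_t,\ \bar x_{t+1}-z\rangle\le H_t-0.365\mu_t+0.155\mu_t\le H_t-\mu_t/5.$$
The map $\Pi$ multiplies its argument by a number in $(0,1]$, so
$$H_{t+1}\le H_t-\min\{H_t,\mu_t/5\}+\delta_tR_{t+1}.$$
Fix $N$ and let $R_*=\max_{0\le t\le N}R_t$. Summing the last inequality shows that both $\max_{t\le N}H_t$ and $\sum_{t<N}\min\{H_t,\mu_t/5\}$ are at most $1.1R_*$. Considering the two values of the minimum separately gives
$$\mu_tH_t\le5.5R_*\min\{H_t,\mu_t/5\}+\rho_t^2/5\qquad(t<N).$$
On the other hand, (1) and (5) give
$$R_{t+1}^2\le R_t^2-2\alpha\rho_t^2+2\alpha\mu_tH_t+2\alpha\delta_tR_t^2+0.3\alpha\rho_t^2.$$
Combining these estimates, we obtain for $t\le N$
$$R_t^2+\alpha\sum_{j=0}^{t-1}\rho_j^2\le R_0^2+12.3\,\alpha R_*^2\le R_0^2+\tfrac12R_*^2.$$
Thus $R_*^2\le2R_0^2$. This proves the first estimate in (6), and also
$$\alpha\sum_{t\ge0}\rho_t^2\le2|\bar x_0|_{X_0}^2. \tag{8}$$

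(ii) *The heading competes with the direction of a solution.* Take $z=P_{X_0}(\bar x_0)$, $R=2|\bar x_0|_{X_0}$ and $u_t=(z-\bar x_t)/R$. Then $|u_t|\le1$ by (i), and $|u_{t+1}-u_t|\le\mu_t/(10R)$.

Let $Q_t=|s_t-u_t|^2\in[0,4]$. Since $\Pi$ is nonexpansive and fixes $u_t$,
$$Q_{t+1}\le Q_t-\langle\ell_t,s_t-u_t\rangle+\tfrac14|\ell_t|^2+4\Big(\delta_t+\frac{\mu_t}{10R}\Big).$$
Together with (7), this yields
$$\langle\ell_t,s_t\rangle\le Q_t-Q_{t+1}-0.33\,\frac{\mu_t}R+\tfrac14|\ell_t|^2+4\delta_t. \tag{9}$$

(iii) *The residual decreases.* Put $y=\bar x_t-\alpha g_t$. Smoothness and convexity of $\rho^2$ give, respectively,
$$\rho(y)^2\le\rho_t^2-(2\alpha-\alpha^2)|g_t|^2,\qquad \rho_{t+1}^2\le\rho(y)^2+2\langle g_{t+1},\alpha\tau\mu_ts_t+e_t\rangle.$$
Dividing by $\rho_t^2$ and using $\log v\le v-1$, we get
$$\frac1\alpha\log\frac{\rho_{t+1}}{\rho_t}\le-0.98\chi_t^2+\tau\langle\ell_{t+1},s_t\rangle+1.1\delta_t.$$
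Since $|s_{t+1}-s_t|\le\frac12|\ell_t|+\delta_t$,
$$\langle\ell_{t+1},s_t\rangle\le\langle\ell_{t+1},s_{t+1}\rangle+\tfrac14\big(|\ell_t|^2+|\ell_{t+1}|^2\big)+1.1\delta_t.$$
Insert (9) at time $t+1$ and sum over $M\le t<N$. By (7), the terms quadratic in $\ell$ add up to at most $0.91\sum_{t=M}^N\chi_t^2$. All but the last of these summands are absorbed by the terms $-0.98\chi_t^2$. Therefore
$$\frac1\alpha\log\frac{\rho_N}{\rho_M}\le6-\frac{0.33\,\tau}R\sum_{t=M+1}^N\mu_t.$$
Set $\lambda=\alpha\tau\sqrt{\pi_*}/(4R)$ and $Z_M=\lambda\sum_{t=M+1}^N\rho_t$. By (1),
$$\rho_N\le2\rho_Me^{-Z_M}\qquad(0\le M\le N). \tag{10}$$
This contains the second estimate in (6).

Since $\lambda\rho_M\le1$, inequality (10) also gives
$$e^{-Z_M}-e^{-Z_{M-1}}\ge\tfrac12\lambda\rho_Me^{-Z_M}\ge\tfrac14\lambda\rho_N.$$
Summing over $1\le M\le N$ yields $\rho_N\le4/(\lambda N)$. Moreover, (8) and (10) give $\rho_N^2\le8|\bar x_0|_{X_0}^2/(\alpha N)$. These two bounds and (1) prove the third estimate in (6).

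Finally, $\bar x_t$ is bounded and its residuals tend to zero, so it has a cluster point $z\in X_0$. Applying the first estimate from times at which $\bar x_t$ is close to $z$ shows that $\bar x_t\to z$. $\square$

The next lemma accounts for an initial period in which the disagreement $\Delta_t$ between nodes dominates the residual.

**Lemma 4.2.** *Suppose A1 holds. Let $|\bar x_0|_{X_0}\le R$, $\Delta_t\ge0$, $B\ge1$ and $1\le t_1\le\infty$. Assume:*

*(a) $\Delta_t+\mu_t\le B2^{-t}R$ for $t\le t_1$, and $|\bar x_{t+1}-\bar x_t|\le B2^{-t}R$ for $t<t_1$;*

*(b) if $t_1<\infty$, then Lemma 4.1 applies with origin $t_1$, and $\Delta_t\le\mu_t$ for $t\ge t_1$.*

*Then $\bar x_t$ converges to a point of $X_0$, and $\Delta_t+\max_id_i(\bar x_t)\le CBR/\Theta(t)$ for $t\ge1$. Under A5,*
$$\Delta_t+|\bar x_t|_{X_0}\le CBR\exp\big(-c\,\alpha\pi_*(\tau/\kappa+1/\kappa^2)\,t\big).$$
*The constants $C$ and $c$ are absolute.*

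*Proof.* Convergence and the bound $|\bar x_t|_{X_0}\le CBR$ follow from (a) and Lemma 4.1.

For $t\ge2t_1$, the residual bound follows from (6), because $\Theta(t-t_1)\ge\Theta(t)/2$. For $t<2t_1$, we use (a), (1), and $\rho_t\le2\rho_{t_1}$ when $t\ge t_1$. They give
$$\Delta_t+\max_id_i(\bar x_t)\le CBR\min\{1,\ 2^{-t/2}/\pi_*\}.$$
This suffices, since $\Theta(t)\le\max\{1,\pi_*t\}$.

Under A5, let $N$ be the least integer with $\Theta(N)\ge64\kappa$. Then $N\ge\kappa/\pi_*$ and $1/N\ge c\,\alpha\pi_*(\tau/\kappa+1/\kappa^2)$. For $t\le t_1$,
$$|\bar x_t|_{X_0}\le CBR\min\{1,N2^{-t}\}\le CBR\,(N2^{-t})^{1/N}\le2CBR\,2^{-t/N}.$$
After $t_1$, (6) and A5 show that this distance halves every $N$ steps and at most doubles in between. The bounds on $\Delta_t$ in (a) and (b) finish the proof. $\square$

### 4.2 Proofs

#### 4.2.1 Proof of Theorem 4.1

Put $R=\operatorname{err}(0)$, $\bar x_t=\sum_i\pi_ix_i(k_t)$ and $\Delta_t=\max_i|x_i(k_t)-\bar x_t|$. Then $|\bar x_0|_{X_0}\le R$ and $\Delta_0\le2R$.

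By (2), the product $W$ of the weight matrices of stage $t$ satisfies
$$|W_{ij}-\pi_j|\le\epsilon_t\pi_j. \tag{11}$$
We have $|P^a_i-x_i|\le2\alpha d_i$ and $\sum_i\pi_id_i\le\mu_t+\Delta_t$. Hence
$$\Delta_{t+1}\le2\epsilon_t(\mu_t+\Delta_t),\qquad |\bar x_{t+1}-\bar x_t|\le(\mu_t+\Delta_t)/15. \tag{12}$$

Let $t_0$ be the first stage with $\Delta_t\le\mu_t$. Before $t_0$, (12) gives $\Delta_{t+1}\le\Delta_t/2$ and $\mu_{t+1}\le2\Delta_t$. From $t_0$ on, it gives inductively
$$\tfrac{13}{15}\mu_t\le\mu_{t+1}\le\tfrac{17}{15}\mu_t,\qquad \Delta_{t+1}\le5\epsilon_t\mu_{t+1}.$$
If $t_0=\infty$ or $\mu_{t_0}=0$, take $t_1=\infty$. Otherwise take $t_1=t_0+3$. In each case Lemma 4.2(a) holds with an absolute constant $B$.

We verify (b), with absolute constants in the $O(\cdot)$ terms. For $t\ge t_0+1$ we have $\Delta_t=O(\epsilon_t)\mu_t$. The residuals computed by the nodes in stage $t$ therefore satisfy
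$$\sum_i\pi_ir_i=g_t+O(\epsilon_t)\mu_t,\qquad \sum_i\pi_id_i=(1+O(\epsilon_t))\mu_t,\qquad \sum_i\pi_id_i^2=(1+O(\epsilon_t))\rho_t^2. \tag{13}$$
By (11), in every stage $t\ge t_0+2$ all gains satisfy $b_i=(1+O(\epsilon_t))\mu_{t-1}/\rho_{t-1}^2$. In particular, $b_i\mu_t=O(1)$.

Let $s_t$ be the $\pi$-average of the headings used in stage $t$. For $t\ge t_0+2$, the vectors $w_i=s_i-\frac12b_ir_i$ satisfy
$$\sum_i\pi_i|w_i|=O(1),\qquad \sum_i\pi_iw_i=s_t-\tfrac12\ell_t+O(\epsilon_t).$$
By (11), every new heading equals $\Pi(s_t-\frac12\ell_t)+O(\epsilon_t)$. Hence, for $t\ge t_1$, all headings of stage $t$ lie within $O(\epsilon_t)$ of $s_t$.

Together with (13), this gives (5) with $\delta_t=O(\epsilon_t)$. For small $\epsilon$ we have $\sum_t\delta_t\le1/10$, and (12) gives $|\bar x_{t_1}-\bar x_{t_1-1}|\le\mu_{t_1-1}/10$. So (b) holds.

Since $\tau\ge2\theta/\pi$, Lemma 4.2 gives both estimates. Throughout stage $t$, all states stay within $\Delta_t+2\alpha\max_id_i$ of $\bar x_t$. They therefore converge to the limit of $\bar x_t$. $\square$

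#### 4.2.2 Proof of Theorem 4.2

We define $g,\mu,\rho$ with $\pi_i=1/n$, and take $\tau=(\sin\theta)/8$ and $\alpha=\tau^2/3$.

*The rule.* At the start of stage $t$, node $i$ computes $r_i$ and $d_i$ at its state $x_i$. The labeled pairs $(x_i,r_i)$ are relayed during $\hat T$ idle rounds, after which every node has all of them. All nodes compute the mean $\bar x_t$ of the $x_i$, the number $\Delta_t=\max_i|x_i-\bar x_t|$, and
$$\tilde g_t=\frac1n\sum_ir_i,\qquad \tilde\mu_t=\frac1n\sum_id_i,\qquad \tilde\rho_t^2=\frac1n\sum_id_i^2.$$
Call the stage *live* if $\tilde\mu_t>0$ and $\Delta_t\le\alpha\epsilon_t\tilde\mu_t$. If it is not live, its remaining $L_t$ rounds are idle.

The nodes keep a common heading $s_t$, initially zero. When stages $t-1$ and $t$ are both live, they set
$$s_{t+1}=\Pi\big(s_t-\tfrac12\tilde\mu_{t-1}\tilde g_t/\tilde\rho_{t-1}^2\big).$$
Otherwise they leave it unchanged.

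In a live stage, let $I=\{i:d_i\ge\tau\tilde\mu_t\}$ and define
$$w=\frac{n\tau\tilde\mu_ts_t-\sum_{i\notin I}r_i}{\sum_{i\in I}d_i},\qquad u_i=\frac\alpha n(-r_i+d_iw)\ \ (i\in I),\qquad u_i=0\ \ (i\notin I).$$
Then $|w|\le2\tau/(1-\tau)\le3\tau$, and
$$\sum_iu_i=\alpha(-\tilde g_t+\tau\tilde\mu_ts_t),\qquad \sum_i|u_i|\le2\alpha\tilde\mu_t.$$

Node $j$ holds a vector $(c_{j1},\dots,c_{jn})$, reset to zero in each stage. In each of the remaining $L_t$ rounds, node $i$, with current state $x_i'$, uses
$$P_i^a=x_i'+(1-c_{ii})u_i$$
and sets $c_{ii}=1$. The vectors are then averaged with the same weights as the states.

By induction, $c_{ji}\in[0,1]$ and
$$x_j'=y_j+\sum_ic_{ji}u_i, \tag{14}$$
where $y_j$ is the state node $j$ would have if the whole stage had been idle.

*The steps are admissible.* For $i\in I$, (14) gives
$$|x_i'-x_i|\le2\Delta_t+2\alpha\tilde\mu_t\le3\alpha\tilde\mu_t\le\tau d_i.$$
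By Lemma 2.1, $-r_i+d_iw=-r_i(x_i')+e$ with $|e|\le4\tau d_i\le d_i(x_i')\sin\theta$. So (3) applies.

*Convergence.* The numbers $1-c_{ji}$ are nonnegative and evolve by averaging, except that the one with $j=i$ is set to zero before each round. Their maximum is therefore multiplied by at most $1-p$ every $\hat T$ rounds. It is at most $\epsilon_t/100$ at the end of the stage. By (14),
$$\bar x_{t+1}=\bar x_t+\alpha(-\tilde g_t+\tau\tilde\mu_ts_t)+O(\epsilon_t)\alpha\tilde\mu_t,\qquad \Delta_{t+1}\le\alpha\epsilon_t\tilde\mu_t/25,\qquad |\tilde\mu_{t+1}-\tilde\mu_t|\le3\alpha\tilde\mu_t.$$
Since $\epsilon_{t+1}\ge\epsilon_t/4$, every stage after a live stage is live. The estimates (13) hold in live stages. If $t_0$ is the first live stage, then Lemma 4.2(b) holds with $t_1=t_0+1$ and $\delta_t=O(\epsilon_t)$.

Before $t_0$, or forever if no stage is live, we have
$$\Delta_{t+1}\le\Delta_t/50,\qquad \mu_t\le2\Delta_t/(\alpha\epsilon_t),\qquad |\bar x_{t+1}-\bar x_t|\le\Delta_t.$$
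Thus (a) holds with $R=\operatorname{err}(0)$ and with $B$ depending only on $\theta$. Lemma 4.2 gives the estimates, and (14) gives convergence at the intermediate rounds. $\square$

#### 4.2.3 Proof of Theorem 4.3

Let $\varphi=\arcsin(1/\kappa)$. Take the lines $X_1=\{v_2=v_1\tan\varphi\}$ and $X_2=\{v_2=-v_1\tan\varphi\}$, and let the other sets be $R^2$. Then $X_0=\{0\}$ and
$$\max_id_i(v)=|v_1|\sin\varphi+|v_2|\cos\varphi\ge|v|/\kappa,$$
so A5 holds. Start every node at $(1,0)$.

Consider the wedge $\Omega=\{|v_2|\le v_1\tan\varphi\}$. Let $v\in\Omega$, $i\in\{1,2\}$ and $d=d_i(v)$. The set $\mathscr P^a_{X_i}(v,\theta)$ is a triangle, possibly degenerate, with apex $v$. Its base lies on $X_i$, has center $P_{X_i}(v)$ and has half-length
$$d\tan\theta\le|P_{X_i}(v)|\tan2\varphi\le|P_{X_i}(v)|.$$
The base thus lies on a boundary ray of $\Omega$, and the triangle lies in $\Omega$. By convexity, all states remain in $\Omega$.

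Since $d\le2v_1/\kappa$, every point of the triangle has first coordinate at least
$$v_1-d(\sin\varphi+\tan\theta)\ge(1-\gamma)v_1,\qquad \gamma=\frac2{\kappa^2}+\frac{2\tan\theta}\kappa\le\frac12.$$
The smallest first coordinate among the nodes is therefore at least $(1-\gamma)^t\ge e^{-2\gamma t}$.

With uniform weights all states coincide, and only two of the $n$ averaged points move. The factor per non-idle round is then at least $1-2\gamma/n\ge e^{-4\gamma/n}$. Both claims follow from $\tan\theta\le2\theta$. $\square$

## 5 Random Angle Error

The steering rule starts from an exact projection and chooses the error. We now show that in the plane, errors drawn independently of the past also accelerate (4).

Let $m=2$ and let $J$ be the rotation by $\pi/2$. Fix $\beta\in(1,2)$ and $\theta\in[\pi/3,\pi/2]$, and put $\Lambda=\tan\theta$. Let the variables $\xi_{i,k}$ be independent, with density proportional to $|s|^{-1-\beta}$ on $1\le|s|\le\Lambda$. In every round, node $i$ uses
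$$P^a_i(k)=x_i(k)+\alpha\big(-r_i+\xi_{i,k}Jr_i\big),\qquad r_i=r_i(x_i(k)). \tag{15}$$
For $0<\alpha\le1$, this is an approximate projection with relaxation parameter $\alpha$ and angle error $\arctan|\xi_{i,k}|\le\theta$. We allow $\theta=\pi/2$, meaning $\Lambda=\infty$. Each error is then still smaller than $\pi/2$, though not uniformly so.

**Theorem 5.1.** *Suppose $m=2$ and A1–A3 hold. There is $\alpha_0>0$, depending only on $n,T,\eta,\beta$, such that for $0<\alpha\le\alpha_0$ the rule (15) achieves global optimal consensus almost surely. If A5 also holds, then with $q=(\beta-1)/2$,*
$$\mathbb E\big[\operatorname{err}(k)^q\big]\le C\operatorname{err}(0)^q\exp\Big(-c\,k\min\Big\{\frac1{\kappa^\beta},\ \frac{\Lambda^{2-\beta}}{\kappa^2}\Big\}\Big).$$
*The constants depend only on $n,T,\eta,\beta,\alpha$.*

**Remark 5.1.** Suppose $\tan\theta\ge\kappa$, which always holds for $\theta=\pi/2$. By Markov's inequality, $O(\kappa^\beta\log(1/\varepsilon))$ rounds then reduce the error by the factor $\varepsilon\le1/2$ with probability at least $1-\varepsilon$. By Theorem 4.3, exact projections can need order $\kappa^2\log(1/\varepsilon)$ rounds on the same network.

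**Remark 5.2.** Adversarial errors of the same size can cause divergence. If all sets equal $\{0\}$ and the nodes start together, a common error of angle $\theta<\pi/2$ multiplies $|x|^2$ by $(1-\alpha)^2+\alpha^2\tan^2\theta$. This exceeds $1$ when $\alpha>2\cos^2\theta$.

The proof rests on one observation. Symmetric heavy-tailed jumps along a line decrease, on average, a small power of the distance to a point on that line. When exact projections make little progress, the supporting line passes near a solution, so the noise acts along nearly the right line.

Put
$$h(s)=\min\{s^2,s^q\},\qquad \omega(u)=\mathbb E\,h(u|\xi|),\qquad \omega_0(u)=\min\{u^\beta,\Lambda^{2-\beta}u^2\}.$$
Direct integration gives, with constants depending only on $\beta$,
$$\mathbb E|\xi|\le C,\qquad c\,\omega_0(u)\le\omega(u)\le Cu^\beta\quad(0\le u\le\tfrac12). \tag{16}$$
For the lower bound, integrate over $1\le|\xi|\le\min\{\Lambda,1/u\}$.

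**Lemma 5.1.** *There are $a,C,\psi,u_0>0$, depending only on $n$ and $\beta$, with the following property. Let $y$ be a unit vector of a Euclidean space, and let $v_1,\dots,v_n$ have norm at most $u_0$. Let $\mathcal B$ be the set of $j$ with $v_j\ne0$ and $\operatorname{dist}(y,\operatorname{span}v_j)>\psi$. Then, for independent copies $\xi_j$ of $\xi$,*
$$\mathbb E\Big|y+\sum_j\xi_jv_j\Big|^q\le1-a\sum_j\omega(|v_j|)+C\sum_{j\in\mathcal B}|v_j|^\beta.$$

*Proof.* (i) *Noise parallel to $y$.* Let $G(s)=|1+s|^q+|1-s|^q-2$. The binomial series gives $G(s)\le-q(1-q)s^2$ on $[0,1]$. On $[1,\infty)$ the function is increasing, so it changes sign exactly once.

Substituting $v\mapsto1/v$ on $|v|>1$ and using $\beta-1=2q$, we find
$$\int_0^\infty\frac{G(s)}{s^{1+\beta}}\,ds=\mathrm{p.v.}\!\int_{-\infty}^{\infty}\frac{|v|^q-1}{|v-1|^{1+\beta}}\,dv=-\int_{-1}^1\frac{(1-|v|^q)^2}{|1-v|^{1+\beta}}\,dv<0.$$
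The substitution moves a cutoff at distance $\delta$ from $1$ by $O(\delta^2)$. This changes the integral by $O(\delta^{2-\beta})$, which tends to zero.

Consequently there is $a>0$ such that, for all small $u>0$ and all $M\in(u,\infty]$,
$$\int_u^M\frac{G(s)}{s^{1+\beta}}\,ds\le-6a\int_u^M\frac{h(s)}{s^{1+\beta}}\,ds.$$
For $M\le1$ this holds pointwise. For $M>1$, the left side is at most the larger of its values at $M=1$ and $M=\infty$. Both are below a negative constant when $u$ is small, while $\int_0^\infty h(s)s^{-1-\beta}ds$ is finite. Taking $M=u\Lambda$ gives
$$\mathbb E\,G(u|\xi|)\le-6a\,\omega(u). \tag{17}$$

(ii) *Noise nearly parallel to $y$.* For $0<\delta<1/2$, choose a smooth radial function $f$ with $f(v)=|v|^q$ for $|v|\ge\delta$, and $|v|^q\le f(v)\le\delta^q$ otherwise. Its derivatives of orders one to three are bounded, independently of the dimension.

For a unit vector $e$, put $G_e(s)=f(y+se)+f(y-se)-2$. Then $|G_e(s)|\le Ch(s)$.

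Suppose $\operatorname{dist}(y,\operatorname{span}e)\le\psi$. Replacing $e$ by $-e$ if necessary, we have $|e-y|\le2\psi$. Taylor's formula gives $|G_e(s)-G(s)|\le C\psi s^2$ for $s\le1/2$. Hölder continuity of $|\cdot|^q$ gives $|G_e(s)-G(s)|\le2\delta^q+2(2\psi s)^q$ for $s\ge1/2$. We may therefore fix $\delta$ and $\psi$ so that $G_e\le G+2ah$ for all such $e$.

(iii) *Several noise terms.* Let $\Psi_j(v)=\mathbb Ef(v+\xi_jv_j)-f(v)$ and $\omega_j=\omega(|v_j|)$. By symmetry of $\xi_j$, step (ii) and (17),
$$\Psi_j(y)\le-2a\omega_j\quad(j\notin\mathcal B),\qquad \Psi_j(y)\le C\omega_j\quad(j\in\mathcal B).$$
Symmetry and the bounds on the first and third derivatives of $f$ also give
$$|\nabla\Psi_j|\le C\,\mathbb E\min\{|\xi_jv_j|^2,1\}\le C\omega_j.$$
Adding the noise terms one at a time, we obtain
$$\mathbb Ef\Big(y+\sum_j\xi_jv_j\Big)-1=\sum_j\mathbb E\,\Psi_j\Big(y+\sum_{l<j}\xi_lv_l\Big)\le\sum_j\big(\Psi_j(y)+Cnu_0\,\omega_j\big).$$
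Choose $u_0\le1/2$ small enough for (17) and so that $Cnu_0\le a$. The claim follows from $f\ge|\cdot|^q$ and (16). $\square$

*Proof of Theorem 5.1.* (i) *A Lyapunov function.* For $x=(x_1,\dots,x_n)\in(R^2)^n$, define
$$\Gamma(x)^2=\sum_{i<j}|x_i-x_j|^2,\qquad S_k(x)^2=\sum_{l\ge k}\Gamma\big(\Phi(l-1,k)x\big)^2.$$
Geometric contraction of the diameter gives $\Gamma\le S_k\le C\Gamma$. Also,
$$S_{k+1}(A(k)x)^2=S_k(x)^2-\Gamma(x)^2.$$
Fix $z\in X_0$ and a constant $\sigma\in(0,1]$, to be chosen below. Put
$$\bar x(k)=\sum_i\pi_i(k)x_i(k),\qquad V_k=|\bar x(k)-z|^2+\sigma^2S_k(x(k))^2,$$
and let $\Gamma_k=\Gamma(x(k))$ and $D_k=\max_jd_j(x_j(k))$. Let $\mathcal F_k$ be generated by the noise before round $k$. We claim that, for small $\alpha$,
$$\mathbb E\big[V_{k+1}^{q/2}\,\big|\,\mathcal F_k\big]\le V_k^{q/2}\Big(1-c\,\frac{\Gamma_k^2}{V_k}-c\,\omega_0\Big(\frac{D_k}{\sqrt{V_k}}\Big)\Big). \tag{18}$$
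If $V_k=0$, all nodes stay at $z$, and we read the right side as zero.

Assume $V_k>0$ and drop the index $k$ from $V,\Gamma,D,x,\bar x$. Until the last sentence of this step, constants do not depend on $\alpha$. Write $r_j,d_j$ for the residuals at $x_j$, and put $\gamma_j=\langle x_j-z,r_j\rangle\ge d_j^2$. Note that $D\le|\bar x-z|+\Gamma\le2\sqrt V/\sigma$.

Equip $(R^2)^n$ with the Euclidean norm
$$\|w\|^2=\Big|\sum_i\pi_i(k)w_i\Big|^2+\sigma^2\Big(S_k(w)^2-\tfrac12\Gamma(w)^2\Big).$$
Let $w_i=x_i-z-\alpha r_i$. Let $v_j$ have the block $\alpha Jr_j$ in position $j$ and zeros elsewhere. By (2),
$$V_{k+1}\le\Big\|w+\sum_j\xi_{j,k}v_j\Big\|^2,\qquad \alpha pd_j\le\|v_j\|\le C\alpha d_j.$$
Expanding the square and using $|x_j-\bar x|\le\Gamma$ gives
$$\|w\|^2\le V-\tfrac12\sigma^2\Gamma^2-2\alpha p\sum_j\gamma_j+C\alpha\Gamma D+C\alpha^2D^2.$$
We also have $\|w\|\ge\sqrt{V/2}-C\alpha D$. Hence, when $\alpha/\sigma^2$ is small enough,
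$$\tfrac14V\le\|w\|^2\le V-\tfrac14\sigma^2\Gamma^2-\alpha p\sum_j\gamma_j. \tag{19}$$
For small $\alpha$, Lemma 5.1 applies to $w/\|w\|$ and the vectors $v_j/\|w\|$.

We next bound the contribution of $\mathcal B$. Let $d_j>0$. Because $m=2$, the vectors $r_j/d_j$ and $Jr_j/d_j$ form an orthonormal basis. Choose the multiple of $v_j$ whose weighted mean equals the second component of $\bar x-z$ in this basis. Its nonzero block has length at most $\sqrt V/p$. The first component of $\bar x-z$ has size at most $\gamma_j/d_j+\Gamma$. Thus
$$\operatorname{dist}_{\|\cdot\|}(w,\operatorname{span}v_j)\le\frac{\gamma_j}{d_j}+C\Gamma+C\Big(\sigma+\frac\alpha\sigma\Big)\sqrt V,$$
with $C$ independent of $\sigma$.

Fix $\sigma$ so that $C\sigma\le\psi/8$, and require $\alpha\le\sigma^2$. If $j\in\mathcal B$, the left side exceeds $\psi\sqrt V/2$. Hence either $\gamma_j\ge c\,d_j\sqrt V$ or $\Gamma\ge c\sqrt V$. Since $d_j/\sqrt V$ is bounded and $\beta>1$, both cases give
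$$\Big(\frac{\|v_j\|}{\|w\|}\Big)^\beta\le C\alpha^\beta\,\frac{\gamma_j+\Gamma^2}V.$$
Lemma 5.1 and (19) now yield
$$\frac{\mathbb E[V_{k+1}^{q/2}\,|\,\mathcal F_k]}{V^{q/2}}\le1-\frac q{2V}\Big(\tfrac14\sigma^2\Gamma^2+\alpha p\sum_j\gamma_j\Big)-\frac a2\,\omega\Big(\frac{\alpha pD}{\sqrt V}\Big)+\frac{C\alpha^\beta}V\sum_j(\gamma_j+\Gamma^2).$$
As $\beta>1$, the last term is at most half the size of the first negative term once $\alpha\le\alpha_0$. Using (16), and now letting $c$ depend on $\alpha$, we obtain (18).

(ii) *Almost sure convergence.* By (18), $V_k^{q/2}$ is a nonnegative supermartingale. Almost surely $V_k$ converges, and
$$V_k^{q/2-1}\Gamma_k^2\to0,\qquad V_k^{q/2}\,\omega_0\big(D_k/\sqrt{V_k}\big)\to0.$$
Both expressions are nonincreasing functions of $V_k$, and $V_k$ is bounded. Hence $\Gamma_k\to0$ and $D_k\to0$. So $\bar x(k)$ is bounded and its cluster points lie in $X_0$.

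Apply this argument to a countable dense set of points $z\in X_0$. It follows that, almost surely, $|\bar x(k)-z|$ converges for every $z\in X_0$. Taking $z$ to be a cluster point proves global optimal consensus.

(iii) *The rate.* Let $Y_k=|\bar x(k)|_{X_0}^2+\sigma^2S_k(x(k))^2$, which is the minimum of $V_k$ over $z\in X_0$. It is comparable to $\operatorname{err}(k)^2$, and $Y_k^{q/2}$ is a supermartingale by (18).

Let $K=\lceil K_0\kappa\rceil$, where $K_0$ is a large constant. Since $K\omega_0(1/\kappa)\le K_0+1$, it suffices to prove
$$\mathbb E\big[Y_{k+K}^{q/2}\,\big|\,\mathcal F_k\big]\le\big(1-cK\omega_0(1/\kappa)\big)Y_k^{q/2}. \tag{20}$$
By conditioning, assume $k=0$. Take $z=P_{X_0}(\bar x(0))$ and $v=\sqrt{Y_0}>0$. If $|\bar x(0)|_{X_0}<v/2$, then $\Gamma_0\ge cv$, and a single step of (18) proves (20). So assume $|\bar x(0)|_{X_0}\ge v/2$.

For a constant $c_1\in(0,1]$, let $\nu$ be the first $l<K$ with $D_0+\dots+D_l>c_1v$. Set $\nu=K$ if there is none. Define
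$$U=\sum_{l<\nu}\max_j|P^a_j(l)-x_j(l)|.$$
The event $\{l<\nu\}$ belongs to $\mathcal F_l$, so (16) gives $\mathbb EU\le Cc_1v$. Fix $c_1$ so that $\mathbb P(U>v/4)\le1/4$.

Suppose that $\nu=K$ and $U\le v/4$. Then $|\bar x(l)|_{X_0}\ge v/4$ for all $l<K$, so A5 gives $D_l+\Gamma_l\ge v/(4\kappa)$. Geometric contraction gives $\sum_{l<K}\Gamma_l\le C(\Gamma_0+U)\le Cv$. Therefore $K_0v/4\le(c_1+C)v$, which is false for large $K_0$. We conclude that
$$\mathbb P\Big(\sum_{l<K}D_l>c_1v\Big)\ge\frac34.$$

Put $M=4^{1/q}$. By the maximal inequality for nonnegative supermartingales, $\sup_l\sqrt{V_l}\le Mv$ with probability at least $3/4$. Both events hold with probability at least $1/2$.

On their intersection, the terms with $D_l\ge c_1v/(2K)$ sum to at least $c_1v/2$. Since $\omega_0(u)/u$ is increasing,
$$\sum_{l<K}V_l^{q/2}\,\omega_0\Big(\frac{D_l}{\sqrt{V_l}}\Big)\ge(Mv)^q\sum_{l<K}\omega_0\Big(\frac{D_l}{Mv}\Big)\ge(Mv)^qK\,\omega_0\Big(\frac{c_1}{2MK}\Big)\ge c\,v^qK\omega_0(1/\kappa).$$
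Summing (18) over $l<K$, taking expectations and using $Y_K\le V_K$ proves (20). $\square$

## 6 Example

The example in [1] has a fixed doubly stochastic weight matrix and three unit disks centered at $(1,0)$, $(-1,0)$ and $(0,-1)$. Here $X_0=\{0\}$, and A5 fails because the first two disks are tangent. Let $d=\max_id_i(x)$. Adding the squared distances from $x$ to the first two centers gives $2|x|^2+2\le2(1+d)^2$, that is,
$$|x|^2\le2d+d^2.$$

Run the steering rule with a fixed $\theta\in(0,\pi/2)$, and let $t_1$ be as in the proof of Theorem 4.1. If $t_1=\infty$, the error decays geometrically in the number of stages. Otherwise, suppose $t\ge t_1$ and $|\bar x_t|\le D\le1$. By (6) and the inequality above, $O(1/(\theta D))$ further stages bring $|\bar x_t|$ below $D/2$.

Summing over successive halvings shows that $\operatorname{err}(k_t)=O(1/t)$ from every initial condition. Counting all communication rounds, this gives $\operatorname{err}(k)=O(k^{-1}\log k)$. The usual analysis of exact projections under the same error bound gives only $O(k^{-1/2})$.

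## 7 Conclusions

Angle errors can be used to accelerate projected consensus. For weights with a common stochastic left eigenvector and $\theta\le\pi/4$, the best possible number of projection rounds per halving of the error has order $\min\{\kappa/\theta,\kappa^2\}$, and a rule that does not know $\kappa$ attains it. With node labels, linear dependence on $\kappa$ extends to all uniformly jointly strongly connected networks. In the plane, a small relaxation parameter and independent heavy-tailed errors with angles approaching $\pi/2$ give any exponent above one, without memory or extra messages.

We have not determined whether the logarithmic number of idle rounds is necessary, or whether the sharp dependence on $\theta$ survives without A4. The proof for random errors uses the fact that a supporting hyperplane in the plane is a line, and we claim nothing about random errors in higher dimensions.

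## References

[1] Y. Lou, G. Shi, K. H. Johansson and Y. Hong, An approximate projected consensus algorithm for computing intersection of convex sets, arXiv:1205.5927. Journal version: *IEEE Trans. Automatic Control*, 59(7), 2014.

[2] A. Nedić, A. Ozdaglar and P. A. Parrilo, Constrained consensus and optimization in multi-agent networks, *IEEE Trans. Automatic Control*, 55(4), 2010.

[3] A. Nedić and J. Liu, Lyapunov approach to consensus problems, arXiv:1407.7585.

[4] Y. Lou, Y. Hong and S. Wang, Distributed continuous-time approximate projection protocols for shortest distance optimization problems, arXiv:1503.04904.

[5] A. Y. Kruger and N. H. Thao, Regularity of collections of sets and convergence of inexact alternating projections, arXiv:1501.04191.

[6] D. Drusvyatskiy and A. S. Lewis, Inexact alternating projections on nonconvex sets, arXiv:1811.01298.

[7] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review*, 38(3), 1996.

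[8] I. Necoara, Yu. Nesterov and F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, *Mathematical Programming*, 175, 2019.

[9] N. Azizan-Ruhi, F. Lahouti, S. Avestimehr and B. Hassibi, Distributed solution of large-scale linear systems via accelerated projection-based consensus, arXiv:1708.01413.

[10] E. Bonacker, A. Gibali and K.-H. Küfer, Accelerating two projection methods via perturbations with application to intensity-modulated radiation therapy, arXiv:1904.12002.

[11] J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.

[12] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, *Proc. ICML*, 2003.

[13] A. Cutkosky, H. Mehta and F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, *Proc. ICML*, 2023.

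[14] W. Gao, Y.-C. Chu, Y. Ye and M. Udell, Gradient methods with online scaling, *Proc. COLT*, 2025.

[15] D. Jakovetić, J. Xavier and J. M. F. Moura, Fast distributed gradient methods, *IEEE Trans. Automatic Control*, 59(5), 2014.

[16] V. S. Mai and E. H. Abed, Distributed optimization over weighted directed graphs using row stochastic matrix, *Proc. American Control Conference*, 2016.

[17] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed., Springer, 2012.

[18] A. Nedić and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, *IEEE Trans. Automatic Control*, 54(1), 2009.

[19] N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.
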